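# Bal-D²P: Differentially Private Decentralized Learning that Adapts to Gradient Decay, with a Tight Utility Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2025) proposed preset decreasing schedules of clipping bounds and noise levels for private decentralized learning, motivated by the decay of gradients during training. Their utility bound contains a clipping bias, and its rate does not benefit from the decay. We give an algorithm for the same time-varying directed networks whose clipping bounds are set by remaining privacy balances. Its utility bound has no bias term and no network constant.

Let $\zeta=\sqrt d/(\sqrt nJ\mu)$, for $n$ nodes with $J$ samples each, dimension $d$ and Gaussian privacy parameter $\mu$. Under the assumptions of Zhu et al., the squared gradient norm is $\tilde O(\min\{\zeta,(J\zeta^2)^{2/3}\})$, so the scaling in large networks improves from $n^{-1/2}$ to $n^{-2/3}$. If per-sample gradients are $O(\|\nabla f\|^\beta)$, the same algorithm attains $\tilde O(\min\{\zeta^{2/(2-\beta)},(J\zeta^2)^{2/(3-\beta)}\})$ without knowing $\beta$. For smooth per-sample losses it attains $\tilde O(\zeta^{4/(3-\beta)})$, which beats the rate $\zeta^{4/3}$ of private variance reduction for every $\beta>0$. These rates are cases of one formula, which we prove optimal up to logarithms in high dimension among first-order protocols with public query points.

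## 1 Introduction

Suppose $n$ nodes, each holding $J$ private samples, cooperate without a server to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1J\sum_{j=1}^J f_i(x;j).\tag{1}$$

The losses are non-convex, so the utility of an output $\hat x$ is measured by $\mathbb E\|\nabla f(\hat x)\|^2$. The messages of each node must satisfy $\mu$-Gaussian differential privacy (GDP). We write

$$N=\sqrt nJ\mu,\qquad \zeta=\sqrt d/N .$$

Zhu et al. [2025] study this problem when each $f_i$ is smooth and per-sample gradients are bounded. Individual losses need not be smooth. Their method, Dyn-D²P, has utility $O(1/((1-q)^2N))+T_2$ at a random iterate, where $q$ is a mixing rate and $T_2$ is a clipping bias. If the clipping bounds are raised to the worst-case gradient bound and the step size tends to zero, their theorem gives order $\zeta$.

Their design rests on the observation that per-sample gradients shrink during training. However, their exponential schedules give the same order as a constant schedule, and they leave both adaptive clipping and removal of the bias open. We ask: *how much utility can be gained from decaying gradients, and can one algorithm obtain this gain without being told how they decay?*

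We make three contributions.

- We design Bal-D²P, in which each sample pays for its gradient increments from its own privacy balance. Increments along the steep ends of a path segment are summed over the node and paid from one shared balance. This uses the smoothness of $f_i$ even when no individual loss is smooth.
- We prove one utility bound for all instances (Theorem 1). It depends on the size of per-sample gradients at nearly stationary points. Table 1 lists its consequences.
- We prove a matching lower bound for first-order protocols with public query points in high dimension (Theorem 2).

| Setting | Best earlier bound known to us | This paper |
|---|---|---|
| Assumptions of Zhu et al. | $\min\{\zeta,(J^2\zeta^2)^{2/3}\}$ | $\min\{\zeta,(J\zeta^2)^{2/3}\}$ |
| Also decay of order $\beta\in(0,1]$ | $\min\{\zeta,(J^2\zeta^2)^{2/3}\}$ | $\min\{\zeta^{2/(2-\beta)},(J\zeta^2)^{2/(3-\beta)}\}$ |
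| Also decay and smooth samples | $\zeta^{4/3}$ | $\zeta^{4/(3-\beta)}$ |

*Table 1: Squared gradient norm with privacy for each node, up to logarithms. The entry $(J^2\zeta^2)^{2/3}$ comes from treating each node as one smooth sample in Lowy et al. [2023].*

## 2 Preliminary and Related Work

**Differential privacy.** Two local datasets are adjacent if one arises from the other by replacing a sample. A sample may be any differentiable loss.

**Definition 1 (GDP for each node).** A protocol is $\mu$-GDP for node $i$ if the following holds for all adjacent datasets of that node and every strategy of the other nodes. At every significance level, testing between the two laws of the transcript is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

**Proposition 1 ([Dong et al., 2022]).** A $\mu$-GDP mechanism is $(\epsilon,\delta)$-DP with $\delta=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\Phi(-\epsilon/\mu-\mu/2)$. On datasets differing in $k$ samples it is $k\mu$-GDP, and its output laws $P,P'$ satisfy $\mathbb E_P[(dP'/dP)^2]\le e^{k^2\mu^2}$.

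**Private non-convex learning.** PrivSGP-VR [Zhu et al., 2024] attains order $\zeta$ over time-varying directed graphs. For smooth per-sample losses, privatizing gradient differences gives the exponent $4/3$ with a trusted curator [Tran and Cutkosky, 2022; Arora et al., 2023; Murata and Suzuki, 2023] and with an untrusted server [Lowy et al., 2023]. Fan et al. [2026] use gradient differences on fixed undirected graphs, assuming that clipping is inactive. Lowy et al. [2024] improve the rate in low dimension with a curator who runs the exponential mechanism.

**Dynamic clipping and noise.** Menart et al. [2024] adapt the noise to the norm of the full gradient. A recent preprint [DCMF, 2026] combines preset clipping schedules with correlated noise. Our decay condition includes the strong growth condition of Schmidt and Le Roux [2013] and the affine bound of Yang et al. [2022].

Several of our tools are known. Clipping a sample to its remaining budget is due to Feldman and Zrnic [2021], and fully adaptive GDP composition to Smith and Thakurta [2022] and Koskela et al. [2023]. Dyadic noise trees come from Dwork et al. [2010] and Chan et al. [2011]. Asi et al. [2021] and Arora et al. [2023] apply such trees to gradient differences. Our algorithmic addition is the split of each increment between individual and shared balances, together with its analysis (Lemma 3).

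## 3 Algorithm Development

**Network model.** In round $t$, node $i$ hears node $j$ when $P^t_{ij}>0$. We use the network conditions of Zhu et al. [2025].

**Assumption 1.** Each $P^t$ is column-stochastic with a positive diagonal, and its positive entries are at least $p_{\min}$. For every $l\ge0$, the union of the graphs of rounds $lB,\dots,(l+1)B-1$ is strongly connected.

The nodes know $n$ and $B$. They use a routine $\mathrm{Agree}$, which takes one vector from each node and returns the same vector to all nodes, within a prescribed tolerance of the average. It is push-sum [Kempe et al., 2003] with a max–min stopping test [Saraswat et al., 2019]; see Lemma 1.

The other inputs are a common starting point $x^0$ and the constants $L,\Lambda,\Delta$ of Assumption 2 below. Set

$$h=3\lceil\log_2(4+N+L\Delta/\Lambda^2)\rceil,\qquad \rho=\sqrt d+3\sqrt h,\qquad\bar\zeta=\rho/N .$$

Let $\mathrm{Clip}(u;C)$ be the projection of $u$ onto the ball of radius $C$ about the origin.

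**Dyadic increments.** The iteration is $x^{k+1}=x^k-g^k/L$. For $k\ge1$, let $2^{b(k)}$ be the largest power of two dividing $k$. Call $b(k)$ the *level* of $k$ and $\pi(k)=k-2^{b(k)}$ its *parent*. We obtain $g^k$ from $g^{\pi(k)}$ by adding a private gradient increment. The noise weights are

$$\nu_0=1,\qquad \nu_k=2^{-b(k)/2}+1/h\quad(k\ge1).$$

**Splitting an increment.** Each node keeps an account $j$ for each sample and a shared account $0$. Fix $\theta\ge1$. For $k\ge1$ let

$$E_k=\sum_{l=\pi(k)}^{k-1}\|g^l\|^2 .$$

Call a step $l$ in this range *slow* if $\|g^l\|^2\le E_k/\theta$. Let $k_-$ be the first slow step and $k_+-1$ the last. If there is none, put $k_-=k_+=\pi(k)$. Define

$$\begin{aligned}u^k_{ij}&=\nabla f_i(x^{k_+};j)-\nabla f_i(x^{k_-};j)\qquad(1\le j\le J),\\ u^k_{i0}&=J\big(\nabla f_i(x^k)-\nabla f_i(x^{\pi(k)})\big)-\sum_{j=1}^Ju^k_{ij}.\end{aligned}\tag{2}$$

For $k=0$, put $u^0_{ij}=\nabla f_i(x^0;j)$ and $u^0_{i0}=0$.

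Thus individual samples are charged only between points where the full gradient is relatively small. The remaining ends are steep, and hence short relative to the descent they produce.

**Algorithm 1: $\mathrm{Run}(\theta,\mu')$.** Set all balances to $Z_{ij}=(J\mu'/8)^2$, and let $\zeta'=\rho/(\sqrt nJ\mu')$. For $m=1,2,\dots$, while $\alpha_m:=2^{-m}\Lambda\ge14\zeta'\Lambda$, perform the following stage. Balances carry over between stages.

1. Start from $x^0$. Put $s_m=\sqrt n\,\alpha_m/(5\rho)$ and $K_m=\lceil L\Delta/\alpha_m^2\rceil$. Use $\mathrm{Agree}$ with tolerance $\alpha_m/(2h+2)$.
2. For $k=0,1,\dots$, with $\sigma_k=s_m\sqrt{\nu_k}$:
   - For $0\le j\le J$, node $i$ computes $\tilde u_{ij}=\mathrm{Clip}(u^k_{ij};\sigma_k\sqrt{Z_{ij}})$ and subtracts $\|\tilde u_{ij}\|^2/\sigma_k^2$ from $Z_{ij}$.
   - Node $i$ releases $y_i=\frac1J\sum_{j=0}^J\tilde u_{ij}+\mathcal N(0,\sigma_k^2I_d)$.
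   - Set $g^k=g^{\pi(k)}+\mathrm{Agree}(y_1,\dots,y_n)$, omitting the first term when $k=0$.
   - If $\|g^k\|\le4\alpha_m$ or $k=K_m$, go to step 3. Otherwise set $x^{k+1}=x^k-g^k/L$.
3. Node $i$ releases $y_i=\frac1J\sum_{j=1}^J\mathrm{Clip}(\nabla f_i(x^k;j);\Lambda)+\mathcal N(0,s_m^2I_d)$. If $\|\mathrm{Agree}(y_1,\dots,y_n)\|\le6\alpha_m$, *accept* $x^k$ with label $\alpha_m$.

**Algorithm 2: Bal-D²P.** Execute $\mathrm{Run}(1,\mu/\sqrt2)$, and $\mathrm{Run}(\theta,\mu/\sqrt{2h})$ for $\theta=2,4,\dots,2^h$. Output the first accepted point $\hat x$ among those of smallest label. Output $x^0$ if no point was accepted.

## 4 Theoretical Analysis

Privacy needs no smoothness or boundedness assumption.

**Proposition 2 (Privacy guarantee).** Bal-D²P is $\mu$-GDP for each node.

*Proof.* See Appendix C. ∎

For utility we use the same conditions on the losses as Zhu et al. [2025].

**Assumption 2.** Each $f_i$ has an $L$-Lipschitz gradient, $\|\nabla f_i(x;j)\|\le\Lambda$ for all $i,j,x$, and $f(x^0)-\inf f\le\Delta$.

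**Definition 2 (Profiles).** Nondecreasing concave functions $\lambda:[0,\infty)\to[0,\Lambda]$ and $\omega:[0,\infty)\to[0,\infty)$ are *profiles* of an instance if, for all $i,j,x,y$,

$$\|\nabla f_i(x;j)\|\le\lambda(\|\nabla f(x)\|),\qquad\|\nabla f_i(x;j)-\nabla f_i(y;j)\|\le\omega(\|x-y\|).$$

Given profiles, put

$$\Gamma(\alpha)=\sup_{r\ge\alpha/L}\frac{\min\{\lambda(\alpha),\ JLr,\ \omega(r)\}^2}{r}.\tag{3}$$

This is not a further assumption, since $\lambda\equiv\Lambda$ and $\omega\equiv2\Lambda$ are always profiles. The algorithm is not given any profiles, so the next theorem holds for the best ones.

**Theorem 1 (Model utility).** Let Assumptions 1 and 2 hold, and let $C=2\cdot10^6$. Suppose $\alpha>0$ satisfies at least one of

$$\alpha^2\ge Ch^3\bar\zeta^2\Big(\Lambda^2+\frac{\Delta\,\Gamma(\alpha)}\alpha\Big),\tag{4}$$

$$\alpha^2\ge C\bar\zeta^2\Lambda^2\Big(1+\frac{L\Delta}{\alpha^2}\Big).\tag{5}$$

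Then the common output of Bal-D²P satisfies $\|\nabla f(\hat x)\|\le14\alpha$ with probability at least $1-N^{-2}$. Moreover, $\mathbb E\|\nabla f(\hat x)\|^2\le197\alpha^2$.

*Proof.* See Appendix A. ∎

**Corollary 1.** Under Assumptions 1 and 2,

$$\mathbb E\|\nabla f(\hat x)\|^2=O\big(\bar\zeta\Lambda\sqrt{L\Delta}+\bar\zeta^2\Lambda^2\big).$$

Now let $\zeta\le1$ and suppose $\|\nabla f_i(x;j)\|\le M\|\nabla f(x)\|^\beta$ for some $\beta\in[0,1]$. This always holds with $\beta=0$ and $M=\Lambda$. Then

$$\mathbb E\|\nabla f(\hat x)\|^2=\tilde O\left(\min\left\{\Big(\frac{\sqrt d}{\sqrt nJ\mu}\Big)^{\frac2{2-\beta}},\ \Big(\frac d{nJ\mu^2}\Big)^{\frac2{3-\beta}}\right\}\right).\tag{6}$$

If each per-sample loss is also $L'$-smooth, then

$$\mathbb E\|\nabla f(\hat x)\|^2=\tilde O\left(\Big(\frac{\sqrt d}{\sqrt nJ\mu}\Big)^{\frac4{3-\beta}}\right).\tag{7}$$

Here $\tilde O$ hides powers of $h$ and the constants $L,L',\Lambda,\Delta,M$.

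*Proof.* See Appendix B. ∎

For the lower bound, we define a *$Q$-query public protocol* as follows. Nodes take a bounded number of turns, in a fixed order, writing messages from a countable set on a public board. They use independent private randomness. They access their data only through per-sample values and gradients at query points, each of which is determined by the current board. There are at most $Q$ query points, and the output counts as the last one.

Bal-D²P is such a protocol once its releases are rounded to a fine grid. Rounding is post-processing and fits within the slack in Appendix A.3.

**Theorem 2 (Lower bound).** There are absolute constants $c,c'>0$ with the following property. Let $\mu\le1$, and let $\lambda,\omega$ be functions as in Definition 2 with $\lambda(s)\ge\min\{s,\Lambda\}$ and $\omega(r)\ge\min\{Lr,\Lambda\}$. Suppose $\alpha>0$ satisfies

$$\alpha^3=c\,\zeta^2\Delta\,\Gamma(\alpha),\qquad\alpha\le c\min\{\Lambda,L\Delta/\Lambda\},\qquad d\ge(L\Delta/\alpha^2)^7\log(2Q).$$

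Then for every $Q$-query public protocol that is $\mu$-GDP for each node, there is an instance satisfying Assumption 2, with profiles $\lambda,\omega$, on which

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{c'\alpha^2}{\log^4(L\Delta/\alpha^2)} .$$

*Proof.* See Appendix D. ∎

**Remark 1 (Tight utility bound).** Concavity gives $\Gamma(t\alpha)\le t\Gamma(\alpha)$ for $t\ge1$, and in Theorem 2 we have $\Gamma(\alpha)\ge L\alpha$. So if $\alpha$ is as in Theorem 2, then $t\alpha$ satisfies (4) with $t^2=O(h^4(1+\Lambda^2/(L\Delta)))$. For fixed $L,\Lambda,\Delta$, the two theorems therefore match up to logarithms. In particular, all exponents in (6) and (7) are sharp for these protocols.

**Remark 2 (Where the gain occurs).** With Assumption 2 alone, (6) improves on $\zeta$ when $n\mu^2\gg dJ^2$. For smaller networks, Theorem 2 shows that order $\zeta$ is the worst-case truth within its model. Any polynomial decay of the per-sample gradients improves the exponent at every network size.

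**Remark 3 (Cost).** There are $O(h^2+L\Delta/(\bar\zeta\Lambda)^2)$ steps in total. Each uses $O(J)$ sample gradients per node and one call to $\mathrm{Agree}$, so a step costs more than a step of Dyn-D²P. The network affects only the duration of these calls.

## 5 Conclusion

Formula (3) determines, up to logarithms, what gradient decay and node-level smoothness are worth for private first-order protocols with public queries in high dimension. Bal-D²P attains this value without knowing the profiles and without a clipping bias. We have not optimized constants or run experiments. The lower bound does not cover low dimension or unrestricted local computation.

# Appendix

## A Proof of Theorem 1

### A.1 Controlling the consensus error

**Lemma 1.** Under Assumption 1, $\mathrm{Agree}$ can be implemented for every positive tolerance in finitely many rounds, with messages of $3d+1$ reals.

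*Proof.* The case $n=1$ is trivial. Otherwise use blocks of $D=(n-1)B$ rounds. In each window of $B$ rounds, the set of nodes reached from a given node grows, unless it already contains all nodes. So flooding finishes within a block, and the product $\Pi$ of a block's matrices has all entries at least $p_{\min}^D$.

Run push-sum from numerators $y_i$ and weights $w_i=1$, and let $z_i$ be the ratio at node $i$. Column-stochasticity preserves $\sum_iw_i=n$ and $\sum_iw_iz_i=\sum_iy_i$. Hence the average lies between the coordinatewise minimum $z^-$ and maximum $z^+$ of the ratios.

Over a block, $z_i'=\sum_j(\Pi_{ij}w_j/w_i')z_j$. These coefficients sum to one and are at least $p_{\min}^Dw_j/n$. Thus each coordinate of $z^+-z^-$ contracts by the factor $1-p_{\min}^D$.

During each block the nodes also flood the values $z^\pm$ from its start, by taking maxima and minima. All nodes return $z^+$ once $\|z^+-z^-\|$ is at most the tolerance. ∎

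If the nodes are numbered, they may instead flood the inputs one at a time. This gives the exact average in $nD$ rounds.

### A.2 Bounding the charges along a descent path

Call $x^0,\dots,x^K$, with $x^{l+1}=x^l-g^l/L$, an *$\alpha$-path* if $\|g^l\|\ge\alpha$ and $\|g^l-\nabla f(x^l)\|\le\|g^l\|/4$ for all $l<K$.

**Lemma 2.** On an $\alpha$-path, $\sum_{l<K}\|g^l\|^2\le4L\Delta$. At both endpoints of step $l$ we have $\|\nabla f\|\le3\|g^l\|$.

*Proof.* Since $\langle\nabla f(x^l),g^l\rangle\ge\frac34\|g^l\|^2$, smoothness gives $f(x^{l+1})\le f(x^l)-\|g^l\|^2/(4L)$. Summing proves the first claim. Also $\|\nabla f(x^l)\|\le\frac54\|g^l\|$, and step $l$ changes the gradient by at most $\|g^l\|$. ∎

Write $\lambda_\alpha=\lambda(\alpha)$ and $A(r)=\min\{\lambda_\alpha,\omega(r)\}$. A nonnegative concave function $\varphi$ on $[0,\infty)$ satisfies $\varphi(ts)\le t\varphi(s)$ for $t\ge1$. We use this for $\lambda$, $\omega$ and $A$.

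Let $\theta(\alpha)$ be the least $\theta\in\{1,2,4,\dots\}$ for which $\tau=\theta\alpha/L$ satisfies $A(\tau)\le JL\tau$.

**Lemma 3.** On an $\alpha$-path, the increments (2) with $\theta=\theta(\alpha)$ satisfy

$$\|u^k_{ij}\|^2\le64\,\Gamma(\alpha)\frac{E_k}{L\alpha}\qquad(1\le k\le K,\ 0\le j\le J).$$

*Proof.* Put $\ell=E_k/(L\alpha)$ and $\Gamma=\Gamma(\alpha)$. We use one observation repeatedly:

$$\text{the steps in }[\pi(k),k)\text{ with }\|g^l\|\ge s\text{ have total length at most }E_k/(Ls).\tag{8}$$

In particular, the whole segment has length at most $\ell$.

*Shared account.* If $\theta=1$, every step is slow and $u^k_{i0}=0$. Otherwise, minimality gives $A(\tau/2)>JL\tau/2$, with $\tau/2\ge\alpha/L$. Hence $\Gamma\ge(JL)^2\tau/2$.

The vector $u^k_{i0}/J$ is a sum of increments of $\nabla f_i$ over steps that are not slow. By (8) with $s=\sqrt{E_k/\theta}$,

$$\|u^k_{i0}\|^2\le J^2\theta E_k=(JL)^2\tau\ell\le2\Gamma\ell .$$

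*Individual accounts.* Let $I=\|u^k_{ij}\|$ with $j\ge1$. If there is no slow step, then $I=0$. Otherwise $\alpha^2\le E_k/\theta$, that is, $\ell\ge\tau$. For $r\ge\tau$, concavity gives $A(r)\le JLr$, and therefore $A(r)^2\le\Gamma r$. There are three cases.

1. Suppose $\omega(\tau)\ge\lambda_\alpha$. Both $x^{k_-}$ and $x^{k_+}$ are endpoints of slow steps. By Lemma 2, at these points $\|\nabla f\|\le3\sqrt{E_k/\theta}=3\alpha\sqrt{\ell/\tau}$. Thus $I\le6\lambda_\alpha\sqrt{\ell/\tau}$. Since $\lambda_\alpha=A(\tau)$, we get $I^2\le36\Gamma\ell$.

2. Suppose $\omega(\ell)\le\lambda_\alpha$. Then $I^2\le\omega(\ell)^2=A(\ell)^2\le\Gamma\ell$.

3. Otherwise, continuity gives $r\in(\tau,\ell)$ with $\omega(r)=\lambda_\alpha$. Put $t=\sqrt{\ell/r}\ge1$. By (8), the steps with $\|g^l\|>t\alpha$ have total length at most $\ell/t=tr$.

   If all steps in $[k_-,k_+)$ are of this kind, then $I\le\omega(tr)$. If not, each of $x^{k_-},x^{k_+}$ lies within $tr$ of an endpoint of a step with $\|g^l\|\le t\alpha$. At such an endpoint the sample gradient has norm at most $\lambda(3t\alpha)$. In both situations,
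   $$I\le2\omega(tr)+2\lambda(3t\alpha)\le8t\lambda_\alpha .$$
   Hence $I^2\le64\ell A(r)^2/r\le64\Gamma\ell$. ∎

### A.3 Proof of the main result

We may assume $\alpha\le\Lambda/2$, since $\|\nabla f\|\le\Lambda$ everywhere.

**Noise.** Every stage has $2^m\le N$. So a run has at most $h$ stages, and $K_m<2^h$. The chain $k,\pi(k),\pi(\pi(k)),\dots,0$ has at most $h+1$ members, and its nonzero members have distinct levels. Its weights $\nu$ therefore sum to at most $1+(1-2^{-1/2})^{-1}+1<6$.

Draw all noise in advance. Summed along a chain and averaged over nodes, it is a centered isotropic Gaussian with coordinate variance at most $6s_m^2/n$. The averaged noise in step 3 obeys the same bound.

A standard Gaussian in $\mathbb R^d$ has norm above $\rho$ with probability at most $e^{-9h/2}$. There are at most $(h+1)h(2^h+1)\le2^{3h}$ vectors to control. Thus, with probability at least $1-N^{-2}$, each has norm at most $\sqrt6\,\alpha_m/5<\alpha_m/2$. We work on this event.

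The errors of $\mathrm{Agree}$ along a chain total at most $\alpha_m/2$. The increments (2) telescope. So, as long as none has been clipped in the current stage,

$$\|g^k-\nabla f(x^k)\|\le\alpha_m.\tag{9}$$

In every run, the estimate in step 3 is within $\alpha_m$ of the true gradient, because clipping at $\Lambda$ is inactive. Hence any point accepted with label $\alpha_m$ has gradient norm at most $7\alpha_m$. It remains to find an accepted label below $2\alpha$.

**A good run.** We choose a run and a number $V$ such that, on every $\alpha$-path with $K<2^h$, each account satisfies

$$\sum_{k=0}^K\|u^k_{ij}\|^2/\nu_k\le V.\tag{10}$$

Under (4), take $\theta=\theta(\alpha)$. This is one of the runs, since $\Lambda/\alpha\le N\le2^h$. The ranges $[\pi(k),k)$ of a fixed level are disjoint, so their values $E_k$ sum to at most $4L\Delta$. There are at most $h$ levels, and $\nu_k\ge1/h$. Lemma 3 gives (10) with

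$$V=\Lambda^2+256h^2\Delta\Gamma(\alpha)/\alpha .$$

Under (5), take $\theta=1$. The shared account is unused, and $\|u^k_{ij}\|\le2\Lambda$. At most $K2^{-b}$ indices have level $b$, and $K\le4L\Delta/\alpha^2$. Using $\nu_k\ge2^{-b(k)/2}$ gives (10) with

$$V=\Lambda^2+56\Lambda^2L\Delta/\alpha^2 .$$

In the first case $\zeta'^2\le2h\bar\zeta^2$, and in the second $\zeta'^2=2\bar\zeta^2$. In both cases the hypothesis implies

$$\alpha^2\ge2200\,\zeta'^2V.\tag{11}$$

In particular $\alpha\ge14\zeta'\Lambda$, so this run performs every stage with $\alpha_m\ge\alpha$.

**No clipping occurs in these stages.** Suppose none has occurred before step $k$ of such a stage $m$. For $l<k$ we have (9), and $\|g^l\|>4\alpha_m$ because the stage continued. Thus $x^0,\dots,x^k$ is an $\alpha$-path, and so are the paths of earlier stages.

Note that $s_m=\alpha_m/(5\zeta'J\mu')$. By (10) and (11), the total charge to any account, including the unclipped charge at step $k$, is at most

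$$\sum_{m:\,\alpha_m\ge\alpha}\frac V{s_m^2}\le\frac{100}3\cdot\frac{\zeta'^2V}{\alpha^2}(J\mu')^2\le\Big(\frac{J\mu'}8\Big)^2 .$$

So step $k$ is not clipped either, which completes the induction.

**Acceptance.** Consider the stage with $\alpha\le\alpha_m<2\alpha$. It cannot reach $k=K_m$, since Lemma 2 would give $16\alpha_m^2K_m\le4L\Delta$. It therefore ends with $\|g^k\|\le4\alpha_m$. By (9), $\|\nabla f(x^k)\|\le5\alpha_m$, so the point is accepted.

Hence $\|\nabla f(\hat x)\|\le14\alpha$. The failure event contributes at most $\Lambda^2/N^2\le\alpha^2$ to the expectation. ∎

## B Proof of Corollary 1

The choice $\alpha^2=2C\bar\zeta^2\Lambda^2+\sqrt{2C}\,\bar\zeta\Lambda\sqrt{L\Delta}$ satisfies (5), which gives the first bound.

For the others, take $\lambda(s)=\min\{\Lambda,Ms^\beta\}$. From (3) and $\min\{a,b\}^2\le ab$,

$$\Gamma(\alpha)\le\min\{LM^2\alpha^{2\beta-1},\ JLM\alpha^\beta\}.$$

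With $\omega(r)=L'r$ we also have $\Gamma(\alpha)\le L'M\alpha^\beta$.

Up to the factors hidden in $\tilde O$, condition (4) thus holds when $\alpha\ge\zeta$ and one of the following holds, respectively:

$$\alpha^{4-2\beta}\ge\zeta^2,\qquad\alpha^{3-\beta}\ge J\zeta^2,\qquad\alpha^{3-\beta}\ge\zeta^2 .$$

For $\zeta\le1$, each of these implies $\alpha\ge\zeta$. Solving for $\alpha^2$ gives (6) and (7). ∎

For $L=L'=M=\Lambda=1$ and $\alpha\le1$, the two bounds on $\Gamma$ are equalities, with $\omega\equiv2$ and $\omega(r)=r$ respectively. This gives the sharpness asserted in Remark 1.

## C Proof of Proposition 2

Fix node $i$, two datasets differing in sample $j$, and the strategy and randomness of the other nodes. The transcript is then a function of the releases of node $i$.

Fix a history of releases. It determines the iterates, the indices $k_\pm$ and the noise levels. Let $\delta_l$ be the difference between the conditional means of release $l$ under the two datasets, divided by the noise standard deviation.

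Consider one run. Only accounts $0$ and $j$ can differ between the datasets. For each account and each dataset, the sequence $(\tilde u/\sigma_k)$ over the whole run has Euclidean norm at most $J\mu'/8$, by the balance rule. By the triangle inequality, step 2 contributes at most $(4\mu'/8)^2=\mu'^2/4$ to $\sum_l\|\delta_l\|^2$. Step 3 contributes at most

$$\sum_m\Big(\frac{2\Lambda}{Js_m}\Big)^2=\sum_m\frac{100\Lambda^2\zeta'^2\mu'^2}{\alpha_m^2}\le\frac43\cdot\frac{100}{196}\mu'^2\le\frac34\mu'^2 .$$

Summing over runs gives $\sum_l\|\delta_l\|^2\le\mu^2$ for every history.

Append one artificial Gaussian release that makes this sum exactly $\mu^2$. This can only help a tester. Under the first dataset, the log-likelihood ratio is $S-\mu^2/2$. Here $S=\sum_l\langle\delta_l,\xi_l\rangle$, the $\xi_l$ are independent standard Gaussians, and each $\delta_l$ is determined by the past.

Iterated conditioning gives $\mathbb Ee^{tS}=e^{t^2\mu^2/2}$ for all $t$, so $S\sim\mathcal N(0,\mu^2)$. The likelihood ratio therefore has the same law as in testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. The Neyman–Pearson lemma finishes the proof. ∎

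## D Proof of Theorem 2

We use a randomly rotated chain, following Carmon et al. [2020]. Our chain must have bounded gradient, and passing each link must require constant correlation with a hidden direction. The second feature is in the spirit of the wall function of Bubeck et al. [2019]. The local smoothing follows an idea of Guzmán and Nemirovski [2015], and the use of group privacy follows Bun and Steinke [2016]. Symbols introduced in this appendix are local to it.

### D.1 A chain with bounded gradient

Let $T$ exceed a large absolute constant. Put $R=T^2$, $\eta=1/T$ and $c_1=10^{-4}$. For orthonormal $v_1,\dots,v_T$ and $x\in\mathbb R^d$, define

$$u_t=\langle v_t,x\rangle,\qquad y_t=x-\sum_{s<t}u_sv_s,\qquad w_t=\sum_{s\ge t}(u_s-\eta)_+v_s,$$

$$Y_t=\sqrt{1+\|y_t\|^2},\qquad W_t=\sqrt{1+\|w_t\|^2}.$$

Both $Y_t$ and $W_t$ are nonincreasing in $t$, and $W_t\le Y_t$. Their gradients $y_t/Y_t$ and $w_t/W_t$ have norm at most one and are $1$-Lipschitz.

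Let $\kappa(s)=s/\sqrt{1+s^2}$ and $\phi(s)=\int_0^s\min\{1,z_+\}\,dz$. Set $a_0=R-Y_1$, $a_{T+1}=4T+4$, and

$$a_t=4t+\kappa(u_t)+\phi(W_t-2-c_1Y_t)-c_1Y_t\qquad(1\le t\le T).$$

With $q=1+1/\log(T+2)$ and $p$ ranging over probability vectors, define

$$F(x)=-\min_p\Big\{\sum_{t=0}^{T+1}p_ta_t(x)+\tfrac12\|p\|_q^2\Big\}.$$

Call $t\in\{1,\dots,T\}$ *blocked* at $x$ if $W_t\le3+c_1Y_t$. Call $x$ *terminal* if $Y_1\le2R$ and no index is blocked.

**Lemma 4.**

(a) $\|\nabla F\|\le3$, $\nabla F$ is $O(\log T)$-Lipschitz, and $F(0)-\inf F\le4T+5$.

(b) For each $t\in\{1,\dots,T\}$ there is a differentiable $F^{(t)}$, depending only on $v_1,\dots,v_t$, with the following property. It has the same value and gradient as $F$ wherever $Y_1>2R$, and wherever $t$ is blocked and $u_s\le\eta$ for all $s>t$.

(c) If $x$ is not terminal, then $\|\nabla F(x)\|=\Omega(1/\log T)$.

*Proof.* (a) The function $\frac12\|p\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$, and $\|\cdot\|_1\le e\|\cdot\|_q$ in dimension $T+2$. Hence the minimizer $p$ is unique and is an $O(\log T)$-Lipschitz function of $(a_t)$ from $\ell_\infty$ to $\ell_1$. By Danskin's theorem, $-\nabla F=\sum_tp_t\nabla a_t$. For $1\le t\le T$,

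$$\nabla a_t=\kappa'(u_t)v_t+\vartheta_t\frac{w_t}{W_t}-c_1(1+\vartheta_t)\frac{y_t}{Y_t},\qquad\vartheta_t=\phi'(W_t-2-c_1Y_t)\in[0,1].$$

All the $\nabla a_t$ have norm at most $3$ and are $O(1)$-Lipschitz. Also $F(0)\le0$ and $F\ge-a_{T+1}-\frac12$. This proves (a).

(b) Call $t$ *active* if $p_t>0$. The partial derivatives of $\frac12\|p\|_q^2$ lie in $[0,1]$. By the optimality conditions, every active $t$ satisfies

$$a_t\le\min_sa_s+1\le4T+5.\tag{12}$$

If $Y_1>2R$, then $a_0<-Y_1/2$, while $a_t\ge3-c_1Y_1$ for $t\ge1$. So only $0$ is active.

If $t$ is blocked, then $a_t\le4t+\frac32-c_1Y_t$, while $a_s\ge4t+3-c_1Y_t$ for $s>t$. So no later index is active.

Define $F^{(t)}$ by keeping only $a_0,\dots,a_t$ and ending the sums that define the $w_s$ at index $t$. When $Y_1>2R$, only $0$ is active for $F^{(t)}$ as well. In the other situation, the retained functions and their gradients are unchanged, and the minimizer is supported on them. This proves (b).

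(c) If $Y_1>2R$, then $\|\nabla F\|=\|x\|/Y_1\ge\frac12$. Otherwise let $t_0$ be the first blocked index, and put $\gamma=\|\nabla F(x)\|+T^{-1/2}$. Only $0,\dots,t_0$ can be active. We show that their total mass is $O(\gamma\log T)$.

*Mass of $0$.* If $p_0>0$, then (12) gives $\|x\|\ge R/2$. We have

$$\langle w_t,x\rangle/W_t\le W_t+1,\qquad\langle y_t,x\rangle/Y_t\ge Y_t-1,\qquad s\kappa'(s)\le1,\qquad s\phi'(s)\le\phi(s)+\tfrac12 .$$

Hence $\langle\nabla a_t,x\rangle\le a_t+O(1)\le 4T+O(1)$ for active $t\ge1$. Taking the inner product of $-\nabla F$ with $-x/\|x\|$ gives $\|\nabla F\|\ge p_0/2-O(T/R)$. Thus $p_0=O(\gamma)$.

*A decomposition.* Let $z_t=y_t-\sum_{s\ge t}(u_s)_+v_s$ and $m_t=c_1(1+\vartheta_t)/Y_t$. Define

$$b_t=\kappa'(u_t)v_t+(\vartheta_t/W_t-m_t)w_t-m_tz_t .$$

Since $\|y_t-w_t-z_t\|\le\eta\sqrt T$, we have $\|\nabla a_t-b_t\|\le T^{-1/2}$. Therefore

$$\Big\|\sum_{t=1}^{t_0}p_tb_t\Big\|=O(\gamma).\tag{13}$$

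The vectors $v_s,w_s,-z_s$, over all $s$, have pairwise nonnegative inner products. Every $w_s$ is orthogonal to every $z_t$. For $t<t_0$ we have $\vartheta_t=1$, so the coefficient of $w_t$ in $b_t$ is at least $1/(2W_t)$. These $b_t$ thus have nonnegative inner product with all the vectors just listed.

*Mass of $t_0$.* If $Y_{t_0}\le8$, then $\kappa'(u_{t_0})\ge1/512$. Hence $\langle b_{t_0},v_{t_0}\rangle\ge1/512-2c_1\ge c_1/4$.

If $Y_{t_0}>8$, then blocking gives $W_{t_0}\le Y_{t_0}/2$. So $\|z_{t_0}\|\ge Y_{t_0}-W_{t_0}-1\ge Y_{t_0}/4$, and hence $\langle b_{t_0},-z_{t_0}/\|z_{t_0}\|\rangle\ge c_1/4$.

In either case (13) gives $p_{t_0}=O(\gamma)$. Consequently $\|\sum_{1\le t<t_0}p_tb_t\|=O(\gamma)$.

*Remaining mass.* For $1\le t<t_0$ we have $3<W_t\le2R$. Group these indices by $\lfloor\log_2W_t\rfloor$, which gives $O(\log T)$ groups. Let $s$ be the largest index of a group. For $t$ in that group, $\langle w_t,w_s\rangle=\|w_s\|^2$, so

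$$\langle b_t,w_s/\|w_s\|\rangle\ge\frac{\|w_s\|}{2W_t}\ge\frac18 .$$

The other groups contribute nonnegatively. Each group therefore has mass $O(\gamma)$.

Altogether $1=O(\gamma\log T)$, which proves (c) for large $T$. ∎

### D.2 The hard instances

Take $x^0=0$. For $r\ge\Lambda/L$ the numerator in (3) is constant, so the supremum is attained at some $r\in[\alpha/L,\Lambda/L]$. Put

$$A=\min\{\lambda(\alpha),JLr,\omega(r)\}\ge\alpha,\qquad T=\Big\lfloor\frac\Delta{\alpha r}\Big\rfloor,\qquad k=\frac{J\alpha}A\le J .$$

The hypotheses give $1/c\le\Delta/(\alpha r)\le L\Delta/\alpha^2$. So $T$ is large when $c$ is small, and $d\ge T^7\log(2Q)$. The equation for $\alpha$ gives

$$d\le nk^2\mu^2=\frac{cd\Delta}{\alpha r}\le2cdT.\tag{14}$$

Choose $G=O(\log T)$ with $G\ge36$ such that $\nabla F$ is $(G/4)$-Lipschitz. Draw $v_1,\dots,v_T$ uniformly among orthonormal systems, and let

$$\psi(x)=\frac{Ar}GF(x/r).$$

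If $k\ge\frac12$, give each node $\lceil k\rceil$ copies of $\psi$. Otherwise give each node one copy independently with probability $2k$. All other samples are the zero function.

Then $f=\chi\psi$ for a scalar $\chi$. In the first case $\chi\in[\alpha/A,3\alpha/A]$. In the second case the same holds except with probability $2/(nk)\le2/d$, by Chebyshev's inequality and (14). When it holds, the instance has all the required properties:

- We have $\|\nabla\psi(x)\|=As$ for some $s\in[0,1]$, and $\|\nabla f(x)\|\ge\alpha s$. By concavity, $As\le s\lambda(\alpha)\le\lambda(\|\nabla f(x)\|)\le\Lambda$.
- Again by concavity, $\|\nabla\psi(x)-\nabla\psi(y)\|\le A\min\{1,\|x-y\|/r\}\le\omega(\|x-y\|)$.
- Each $f_i$ has smoothness constant at most $\max\{1,2k\}A/(4Jr)\le L$.
- The initial gap is at most $3\alpha r(4T+5)/G\le\alpha rT\le\Delta$.

From now on divide all query points by $r$. By Lemma 4(c), a non-terminal output has $\|\nabla f\|=\Omega(\alpha/\log^2T)$. It suffices to show that the output is terminal with probability at most $1/4$.

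### D.3 A terminal output reveals every direction

Let $\mathcal E$ be the event that, for every $t\le T$, some query has $u_t>c_1\|y_t\|$. We use the standard cap bound: if $v$ is uniform on the unit sphere of $\mathbb R^m$ and $z$ is a unit vector, then $\Pr(\langle v,z\rangle>s)\le e^{-ms^2/2}$ for $s\ge0$.

For each $t$, rerun the protocol with $F^{(t)}$ in place of $F$, using the same coins and the same assignment of copies. Given $v_1,\dots,v_t$, the queries of this rerun are independent of the later directions. Consider the event that, for every $t$, every query of rerun $t$ with $Y_1\le2R$ has $u_s\le\eta$ for all $s>t$. By the cap bound, it fails with probability at most

$$T^2Q\exp\Big(-\frac{(d-T)\eta^2}{8R^2}\Big)\le\frac18 .$$

Suppose this event holds and the real output is terminal. Fix $t$. By Lemma 4(b) and induction over queries, the real run and rerun $t$ make the same queries up to and including the first one with $Y_1\le2R$ at which $t$ is not blocked. Such a query exists because the output is terminal.

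At this query $u_s\le\eta$ for all $s>t$, so

$$1+(u_t-\eta)_+\ge W_t>3+c_1Y_t .$$

Hence $u_t>c_1\|y_t\|$. This holds for every $t$, and so

$$\Pr(\text{the output is terminal})\le\Pr(\mathcal E)+\tfrac18.\tag{15}$$

### D.4 Privacy makes this unlikely

Let $\Pr_0$ refer to running the protocol on all-zero losses. The board is then independent of the directions. Given the board and $v_1,\dots,v_{t-1}$, each query's $y_t$ is fixed, and $u_t=\langle v_t,y_t\rangle$. Revealing the directions in order gives

$$\Pr\nolimits_0(\mathcal E)\le\big(Qe^{-c_1^2(d-T)/2}\big)^T\le e^{-c_1^2dT/4}.\tag{16}$$

Now fix the directions. Against any strategy of the others, consider the likelihood ratio between the behavior of node $i$ on its real data and on zero data. Its second moment under zero data is at most $e^{8k^2\mu^2}$. For $k\ge\frac12$ this follows from Proposition 1 and $\lceil k\rceil\le2k$. For $k<\frac12$ the real law is a mixture, whose second moment is at most $1+4k^2(e^{\mu^2}-1)\le e^{8k^2\mu^2}$.

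These bounds multiply across nodes, as in the concurrent composition theorem of Lyu [2022]. We include the argument. Let $P_i(m\mid H)$ and $P_i'(m\mid H)$ be the laws of the next message of node $i$ after board $H$, on zero and real data. Since the nodes' randomness is independent, the law of the board factors into these kernels.

Put $U_i=1$ on complete boards, and define backwards

$$U_i(H)=\begin{cases}\sum_m\dfrac{P_i'(m\mid H)^2}{P_i(m\mid H)}\,U_i(Hm)&\text{if }i\text{ speaks},\\[2mm] \sup_mU_i(Hm)&\text{otherwise.}\end{cases}$$

Then $U_i(\emptyset)$ is the supremum, over strategies of the others, of the second moment just bounded.

Let $U(H)$ be the second moment of the joint likelihood ratio of the remaining messages. If $i$ speaks at $H$, backward induction gives

$$U(H)\le\sum_m\frac{P_i'(m\mid H)^2}{P_i(m\mid H)}\prod_jU_j(Hm)\le\prod_jU_j(H).$$

By (14), $U(\emptyset)\le e^{8nk^2\mu^2}\le e^{16cdT}$.

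Apply the Cauchy–Schwarz inequality to the joint law of the directions and the board. With (16), this gives

$$\Pr(\mathcal E)^2\le e^{16cdT}\,e^{-c_1^2dT/4}\le\frac1{64}$$

for a small enough absolute constant $c$. By (15), the output is terminal with probability at most $1/4$.

Thus, with probability at least $1/2$, the random instance has the required properties and $\|\nabla f(\hat x)\|=\Omega(\alpha/\log^2T)$. Some fixed instance with these properties therefore has $\mathbb E\|\nabla f(\hat x)\|^2=\Omega(\alpha^2/\log^4T)$. Since $T\le L\Delta/\alpha^2$, Theorem 2 follows. ∎
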